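# The Lifetime of Decomposed Dynamics: Equivalence with SGD Ends at $n\log n$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Demir and Doğan introduced Decomposed Dynamics, a Gaussian surrogate for online SGD in two-layer networks whose width is proportional to the input dimension $n$. They proved that the two have the same test error for $O(n)$ steps. We determine how far this equivalence extends. With any positive ridge penalty, it lasts for $cn\log n$ steps. By $3n\log n$ steps it can fail completely. We construct a noiseless single-index problem, within their assumptions, on which the surrogate reaches an arbitrarily small test error within $3n\log n$ steps, while SGD does essentially no better than a constant predictor for $e^{cn}$ steps. Both events have probability tending to one. Giving the surrogate the exact gradient covariance does not repair it. The cause is a fluctuation of size $n^{-1/2}$ in the norms of the teacher-orthogonal weights, which the diverging width turns into a deterministic force.

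## 1 Introduction

Stochastic gradient descent (SGD) is often studied by replacing its noise with Gaussian noise [2]. In high dimension the replacement can be asymptotically exact [3, 4]. Demir and Doğan [1] proved such a result for two-layer networks of proportional width. Their Decomposed Dynamics (DD) keeps the SGD updates of the second layer and of the teacher-aligned weights, and drives the teacher-orthogonal complement with Gaussian noise.

Their theorem covers $\tau n$ steps for fixed $\tau$. Much feature learning happens later. For example, online SGD needs order $n\log n$ steps to find a teacher with information exponent two [5]. This raises a question:

*If the surrogate learns the teacher in $O(n\log n)$ steps, does SGD learn it too?*

The answer is no, even if SGD is given exponential time. An SGD step changes the squared norm of a neuron by a term linear in the gradient and a term quadratic in it. Both fluctuate at order $1/n$. A Gaussian surrogate reproduces only the mean of the quadratic term. The resulting error is invisible for $O(n)$ steps, but a plateau amplifies it. With many neurons, the spread of the norms is self-averaging, so the error can decide with high probability how the plateau ends.

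Our contributions are:

1. We extend the equivalence of SGD and DD to $cn\log n$ steps for every instance with a positive ridge penalty, without assuming that the first layer stays bounded (Theorem 3.1).
2. We show that this order is optimal. On one instance DD learns within $3n\log n$ steps and SGD fails for $e^{cn}$ steps (Theorem 3.2).
3. We prove both statements also for the Gaussian surrogate with the exact gradient covariance. With label noise, the obstruction applies to every surrogate determined by the first three moments of the gradient (Corollary 3.3).

**Related work —** The result we sharpen is [1, Theorem 3.4]. Gheissari and Jagannath [7] show that, at fixed width, microscopic fluctuations of SGD depend on the input distribution. Here the inputs are Gaussian, and the discrepancy is in whether learning occurs. Wang and Yang [8] show that sampling fluctuations can separate gradient descent from its infinite-width limit. We compare two dynamics of the same width from the same initialization. Appendix A gives further context and credits the tools we use.

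**Notation —** An overline is an average over neurons, and $\mathbb E_t$ conditions on the past. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. "W.h.p." means with probability $1-o(1)$ as $n\to\infty$. Constants $c,C>0$ never depend on $n$.

## 2 Problem setting

**Teacher and student —** Let $x\sim\mathcal N(0,I_n)$, $z=\Xi^\top x$ and $y=g(z)$, where $\Xi$ has $k_\star$ orthonormal columns. Let $P_\perp=I-\Xi\Xi^\top$, and let $F$ have rows $f_i$. The student, residual and test error are
$$\hat y=\frac1k\sum_{i=1}^k a_i\sigma(f_i^\top x),\qquad r=y-\hat y,\qquad \mathcal L=\tfrac12\mathbb E r^2 .$$

**Training —** Put $v_i=r\,a_i\sigma'(f_i^\top x)$. With a fresh sample at each step, SGD performs
$$f_i\leftarrow f_i+\frac{\eta_f}{k}v_ix,\qquad a_i\leftarrow a_i+\frac{\eta_a}{k}\big(r\sigma(f_i^\top x)-\lambda a_i\big).\tag{1}$$

**Surrogates —** *Decomposed Dynamics* updates $a$ and $M=F\Xi$ by (1). It adds to $FP_\perp$ a Gaussian matrix, independent of the current sample, with mean $\frac{\eta_f}{k}\mathbb E_t[vx^\top]P_\perp$ and covariance $(\frac{\eta_f}{k})^2\mathbb E_t[vv^\top]\otimes P_\perp$.

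*Gaussian SGD* (GS) replaces the entire increment (1) by a Gaussian vector with the same conditional mean and covariance. It is the Euler scheme of the usual diffusion approximation [2].

### 2.1 Assumptions

We use the hypotheses of [1, Theorem 3.4], without its restriction on time.

- **A1.** $k_\star$ is fixed, and $g$ is bounded and Lipschitz.
- **A2.** $\sigma$ and its first three derivatives are bounded.
- **A3.** $k/n\to\alpha\in(0,\infty)$, and $\eta_f,\eta_a>0$ and $\lambda\ge0$ are fixed.
- **A4.** The $f_{i,0}$ are i.i.d. $\mathcal N(0,I_n/n)$. Independently, the $a_{i,0}$ are i.i.d., bounded and not identically zero.

## 3 Theoretical results

### 3.1 Equivalence for $cn\log n$ steps

**Theorem 3.1 (Extended equivalence).** *Assume A1–A4 and $\lambda>0$. Start the three procedures from the same weights. There is $c>0$ such that, w.h.p.,*
$$\max_{t\le cn\log n}\Big(|\mathcal L_t^{\rm SGD}-\mathcal L_t^{\rm DD}|+|\mathcal L_t^{\rm SGD}-\mathcal L_t^{\rm GS}|\Big)\le n^{-1/7}.$$

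*Proof sketch.* All three procedures approximately solve one equation for the Gram matrix. Its Lipschitz bound grows with the weights, so a direct Grönwall argument is too weak. We lift the equation to a Hilbert space, where it is uniformly stable, and return to Gram matrices by subsampling neurons. See Appendix B. ∎

### 3.2 Separation by $3n\log n$ steps

**Theorem 3.2 (The surrogates learn and SGD does not).** *For every $\varepsilon>0$ there are $c>0$ and an instance satisfying A1–A4, with $k=n$, $k_\star=1$, $a_{i,0}=1$ and $\lambda>0$, such that the best constant predictor has test error within $\varepsilon$ of $1/4$ and, w.h.p.,*
$$\min_{t\le3n\log n}\mathcal L_t^{\rm DD}\le\varepsilon,\qquad \min_{t\le3n\log n}\mathcal L_t^{\rm GS}\le\varepsilon,\qquad \min_{t\le e^{cn}}\mathcal L_t^{\rm SGD}\ge\tfrac14-\varepsilon .$$

The teacher, activation and hyperparameters do not depend on $n$. Each assertion concerns one procedure alone, so no coupling can restore the equivalence.

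**Corollary 3.3 (Three moments do not suffice).** *Allow bounded independent label noise. For every $\varepsilon>0$ there are two problems that differ only in the noise law and have the following properties. At every parameter value, their test errors and the first three moment tensors of their stochastic gradients coincide. W.h.p., SGD reaches test error $\varepsilon$ within $3n\log n$ steps on the first problem, and stays above $1/4-\varepsilon$ for $e^{cn}$ steps on the second.*

A surrogate determined by those moments has the same law on both problems, so it is wrong on at least one.

### 3.3 A plateau with two exits

*Proof sketch for Theorem 3.2.* The activation is a cosine of large amplitude plus a constant. Up to a constant, the teacher is close in $L^2$ to
$$G(z)=\tfrac12(1-z^2),$$
but it has a tall, narrow bump. Training starts at an equilibrium with two instabilities of equal rate. The *signal* instability grows the overlaps with the teacher. The *radial* instability spreads the norms of the neurons.

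If the signal instability wins, the error falls and the gradient noise falls with it. The overlap and a single complement spike then follow a planar system that leads to zero error (Proposition D.3).

If the radial instability wins, the balance between the gradient noise and the restoring force is lost. Almost all neurons move far into the complement (Proposition D.1) and stay there (Lemma E.1).

The winner depends on the sizes of the initial fluctuations. Let $h$ be a rescaled preactivation and $\beta$ the rescaled step size. To leading order, an SGD step changes the rescaled squared norm by
$$\tfrac1n\big(-2\beta r\,h\sin h+\beta^2r^2\sin^2h\big).\tag{2}$$
The variance of (2) involves $\mathbb Er^4$. For both surrogates the corresponding variance involves only second moments (Lemma C.1). The bump makes $\mathbb Er^4$ large while barely changing anything else. So SGD takes the radial exit and the surrogates take the signal exit. Appendices C–E give the full proof. ∎

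**Remark 3.4 (The role of width).** The exit is selected by empirical variances over the $k$ neurons, which converge to constants. This is why the separation has probability $1-o(1)$, although the fluctuation of each neuron is random.

## 4 Conclusion

With a ridge penalty, the worst-case lifetime of the equivalence between SGD and Decomposed Dynamics is $\Theta(n\log n)$. Beyond it, a learning guarantee for the surrogate does not imply a subexponential guarantee for SGD.

Our example is tuned: it starts at an equilibrium and has two equal growth rates. It rules out a general extension of the equivalence, but does not show that failure is typical. We leave open the lifetime when $\lambda=0$, and whether DD can fail on a problem that SGD learns.

## References

[1] S. Demir and Z. Doğan. Decomposing SGD dynamics in neural networks: teacher-induced spikes and variance inflation. arXiv:2611.24908, 2026.

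[2] Q. Li, C. Tai and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. ICML, 2017.

[3] C. Paquette, E. Paquette, B. Adlam and J. Pennington. Homogenization of SGD in high-dimensions: exact dynamics and generalization properties. arXiv:2205.07069, 2022.

[4] E. Collins-Woodfin, C. Paquette, E. Paquette and I. Seroussi. Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. Information and Inference, 2024.

[5] G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

[6] G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030, 2022.

[7] R. Gheissari and A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634, 2025.

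[8] Y. Wang and J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.

[9] D. Saad and S. Solla. On-line learning in soft committee machines. Physical Review E, 1995.

[10] S. Goldt, M. Advani, A. Saxe, F. Krzakala and L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. arXiv:1906.08632, 2019.

[11] R. Veiga, L. Stephan, B. Loureiro, F. Krzakala and L. Zdeborová. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. arXiv:2202.00293, 2022.

[12] M. Biehl, P. Riegler and C. Wöhler. Transient dynamics of on-line learning in two-layered neural networks. Journal of Physics A, 1996.

[13] D. Han-Kwan and T. Nguyen. Instabilities in the mean field limit. Journal of Statistical Physics, 2016.

[14] P. Rangriz. Limit theorems for stochastic gradient descent in high-dimensional single-layer networks. arXiv:2511.02258, 2025.

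[15] A.-S. Sznitman. Topics in propagation of chaos. Saint-Flour lecture notes, 1991.

[16] R. Powers and E. Størmer. Free states of the canonical anticommutation relations. Communications in Mathematical Physics, 1970.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

[18] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability, 1982.

## A Related work

**Order parameters and surrogates —** Equation (3) below is the order-parameter equation of online learning [9]. It was justified at fixed width in [10] and studied at growing width in [11, 1]. The surrogates of [3, 4] concern least squares and models with finitely many neurons. Gaussianity of the preactivations under non-Gaussian inputs is proved in [7] for $cn\log n$ steps, at fixed width and up to the exit from a bounded set.

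**Instabilities —** It is classical that small fluctuations end a plateau after logarithmic time [12], and that mean-field limits can break down on this scale [13]. Diffusion limits near fixed points of SGD are developed in [6]. Noise-driven growth of the complement at large step size appears, for one neuron, in [14]. A spread whose linear effect cancels and whose quadratic effect is decisive also drives the examples of [8]. We are not aware of an earlier high-probability separation between SGD and a Gaussian surrogate that has the same high-dimensional limit.

**Tools —** Lemma B.2 adapts the coupling argument of [15]. Lemma E.1 uses drift analysis as in [18].

## B Proof of Theorem 3.1 (extended equivalence)

### B.1 The reduced state

Let $X=(a,M,K)$ with $K=FF^\top$, and let $m_i$ be the rows of $M$. A state is *admissible* if $\Sigma:=K-MM^\top\succeq0$. It determines the Gaussian law of $(z,h)$, where $h_i=f_i^\top x$, and hence $\mathcal L$. With $c_f=\eta_fn/k$ and $c_a=\eta_an/k$, define the field $\mathcal B$ by
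$$\dot a_i=c_a(\mathbb E[r\sigma(h_i)]-\lambda a_i),\quad \dot m_i=c_f\mathbb E[v_iz],\quad \dot K_{ij}=c_f\mathbb E[v_ih_j+v_jh_i]+c_f^2\mathbb E[v_iv_j].\tag{3}$$

Each coordinate is an average of expectations involving at most four neurons. On admissible states with bounded $a$ and $\max_iK_{ii}\le R^2$, Gaussian interpolation and A2 show that $\mathcal B$ is $C(1+R)$-Lipschitz in the entrywise maximum norm of $(a,M,\Sigma)$. It is therefore $C(1+R)^2$-Lipschitz in that of $X$.

**Lemma B.1 (Drift and noise).** *Run any of the three procedures for $t\le3n\log n$, stopped if $\max_i|a_i|$ exceeds a fixed constant. Bounded independent label noise is allowed. Before stopping,*
$$X_{t+1}=X_t+\tfrac1n\mathcal B(X_t)+\Delta_t+\mathcal E_t,$$
*where the $\Delta_t$ are martingale differences. For every fixed $p$, each coordinate satisfies $\|\Delta_t\|_p\le C_p(1+t/n)/n$ and $\|\mathcal E_t\|_p\le C_p(1+t/n)/n^2$. W.h.p., $\max_{i,t}\|f_{i,t}\|\le C\log n$.*

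*Proof.* The $v_i$ are bounded. So, conditionally on the past, every unit projection of the step of $f_i$ has $L^p$ norm $O(1/n)$. The length of the step is $O(n^{-1/2})$, both in $L^p$ and outside an event of probability $e^{-cn}$.

Burkholder's inequality then bounds $\|f_{i,t}\|$ in $L^p$ by $C_p(1+t/n)$, which gives the bound on $\Delta_t$. The uniform bound follows from Azuma's inequality in Hilbert space [17], after truncation.

Only the $K$-coordinates of $\mathcal E_t$ are nonzero. For DD they are $O(n^{-2})$ by direct expansion. For SGD and GS, Gaussian integration by parts gives
$$(c_f/n)^2\,\mathbb E_t[v_iv_j(\|x\|^2-n)]=(c_f/n)^2\,\mathbb E_t[x^\top\nabla_x(v_iv_j)].$$
The last integrand is $O(|z|+|h_i|+|h_j|+\overline{|h|})$. ∎

Burkholder's inequality and a union bound give the following consequence.

**(N)** W.h.p., polynomially many sums over time of a coordinate of $\Delta_t+\mathcal E_t$, with bounded deterministic weights, are simultaneously $o(n^{-0.49})$.

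Now let $\lambda>0$. Along (3),
$$\overline{a\dot a}=c_a\big(\mathbb E[r\hat y]-\lambda\overline{a^2}\big)\le c_a\big(\|g\|_\infty^2/4-\lambda\overline{a^2}\big).$$
This bounds $\overline{a^2}$ uniformly in time, hence $r$, and hence every $a_i$ by its own equation. By (N), the same bounds hold w.h.p. for the three procedures, with constants independent of the stopping level. So the stopping can be removed.

### B.2 Stability of the flow

**Lemma B.2 (Hölder stability).** *Let $\lambda>0$. The flow $\Psi_\tau$ of (3) preserves admissibility, and neuron norms grow at most linearly. If two states have bounded $a$, and their entries $(a,M,\Sigma)$ differ by at most $\epsilon\le1$, then*
$$|\mathcal L(\Psi_\tau X)-\mathcal L(\Psi_\tau X')|\le Ce^{C\tau}\epsilon^{1/3},$$
*where $C$ does not depend on the width or on the neuron norms.*

*Proof.* Realize the $f_i$ in a Hilbert space $\mathcal H$ containing the teacher directions, and let $x$ be the isonormal process on $\mathcal H$. Take an Euler step of length $\delta$ for $a$, and set
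$$f_i\mapsto\big(f_i+c_f\delta\,\mathbb E[v_ix],\ c_f\sqrt\delta\,v_i\big)\in\mathcal H\oplus L^2(x).$$
This changes $X$ by $\delta\mathcal B(X)+O(\delta^2)$. Letting $\delta\to0$ proves the first two claims.

Run two networks by this scheme in the same space, with the same $c_f,c_a$. For one neuron from each, put $D=|a-a'|^2+\|f-f'\|^2$. We have
$$\|\mathbb E[(v-v')x]\|^2\le\|v-v'\|_2^2\le C(D+\|\hat y-\hat y'\|_2^2).$$
So one step increases $D$ by at most $C\delta(D+\|\hat y-\hat y'\|_2^2)$.

First compare a network with the subnetwork formed by $N$ independent uniform indices. The full network's trajectory of states does not depend on these indices, so sampling its output has mean squared error $O(1/N)$ at each time. By Grönwall's inequality, the expected difference of test errors is at most $Ce^{C\tau}N^{-1/2}$.

Next compare the subnetworks of $X$ and $X'$ on the same indices. Realize their complements as the rows of $\Sigma^{1/2}$ and $\Sigma'^{1/2}$, now $N\times N$ matrices. The Powers–Størmer inequality [16] gives
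$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_{\rm trace}\le N^{3/2}\epsilon .$$
Thus $\overline D\le C\sqrt N\epsilon$ initially, and the test errors differ by at most $Ce^{C\tau}N^{1/4}\epsilon^{1/2}$. Take $N=\lceil\epsilon^{-2/3}\rceil$. ∎

**Proof of Theorem 3.1.** Divide $[0,t]$ into $O(\log^3n)$ windows of at most $n/\log^2n$ steps. The Lipschitz constant of $\mathcal B$ is $O(\log^2n)$. So by (N), at the end of each window $(a,M,\Sigma)$ is within $n^{-0.48}$ of the flow started at the beginning of that window.

Propagate each error to time $t$ by Lemma B.2 and sum. For each procedure and all $t\le cn\log n$,
$$|\mathcal L(X_t)-\mathcal L(\Psi_{t/n}X_0)|\le Cn^{Cc-0.16}\log^3n .$$
Choose $c$ small. ∎

## C The instance and its plateau

### C.1 Construction

We choose, in order, a large $A$, a small $\theta$, a centered label $Y$ and a large $B$. Then $n\to\infty$. In Appendices C and E, constants may depend on $A$ unless called absolute. They do not depend on $\theta$, $Y$ or $B$, except in terms that vanish as $n\to\infty$.

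**Ideal parameters.** Put $\gamma_0=2^{-1/2}-A^{-1/2}$, $\gamma_1=1/(2\gamma_0)$ and
$$\psi(q)=\frac{1-e^{-2q}}2,\qquad \rho(q)=q-2+\frac{4q}{e^{2q}-1},$$
$$\phi(q;\gamma,s)=-2\beta\gamma qe^{-q/2}+\beta^2(\gamma^2+s)\psi(q).$$
Thus $\phi$ is $n$ times the mean of (2) when $h\sim\mathcal N(0,q)$ is independent of a residual with mean $\gamma$ and variance $s$.

We have $\rho'>0.8$ on $[2.3,2.4]$, and $\rho(2.3)<0.40<\sqrt2-1<0.47<\rho(2.4)$. So for large $A$ there is $q_0\in(2.3,2.4)$ with $\gamma_0\rho(q_0)=1-\gamma_0$. Choose $\beta>0$ so that $\phi(q_0;\gamma_0,\frac12)=0$, and put $p_0=e^{-q_0/2}$ and $\kappa=\beta p_0$. Direct calculation gives
$$\phi(q_0;\gamma,s)=\beta^2\psi(q_0)\big[(\gamma-\gamma_0)(\gamma-\gamma_1)+s-\tfrac12\big],\tag{4}$$
$$\partial_q\phi(q_0;\gamma,s)=\kappa\gamma(q_0-2)+\beta^2(\gamma^2+s)e^{-2q_0},\tag{5}$$
$$\mu:=\partial_q\phi(q_0;\gamma_0,\tfrac12)=\kappa\gamma_0\rho(q_0)=\kappa(1-\gamma_0).\tag{6}$$
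As $A\to\infty$, $q_0$ converges and $\kappa=\sqrt2q_0/\sinh q_0+o(1)$. Hence $0.62<\kappa<0.66$ and $\mu>0.18$.

**The label.** Let $Y$ be a bounded Lipschitz function of $z$, possibly plus bounded independent noise, with
$$\mathbb EY=0,\qquad\mathbb E[(Y-G(z))^2(1+z^4)]\le\theta^4.\tag{7}$$
Call $Y$ *light* if $\mathbb EY^4\le10$ and *heavy* if $\mathbb EY^4\ge\theta^{-2}$. A noiseless heavy label exists: truncate $G$ far out, add a tent of large height $H$ and width $H^{-3}$ at the origin, and recenter.

**The network.** For $\tilde q$ near $q_0$, let $\tilde p=e^{-\tilde q/2}$, and let $\tilde\beta>0$ be the value of $\beta$ that solves $\phi(\tilde q;\gamma_0,\mathbb EY^2)=0$. Take $k=n$, $a_{i,0}=1$ and
$$\sigma(u)=B+A\cos(\sqrt{\tilde q}\,u),\qquad y=B+A\tilde p+\gamma_0+Y,$$
$$\eta_f=\tilde\beta/(A\tilde q),\qquad\eta_a=B^{-3},\qquad\lambda=\gamma_0(B+A\tilde p).$$
We fix $\tilde q$ in Section C.2. From now on, $h_i$, $m_i$, $K_{ij}$ and $q_i:=K_{ii}$ refer to the rescaled neurons $w_i=\sqrt{\tilde q}f_i$. We add the coordinate $b=B(\bar a-1)$ to the state. Then SGD reads
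$$w_i\leftarrow w_i-\frac{\tilde\beta}{n}\,r\,a_i\sin(h_i)\,x,\qquad r=\gamma_0+Y-b+A\big(\tilde p-\overline{a\cos h}\big).\tag{8}$$

**The second layer stays near one.** Let $C_Y=\|Y\|_\infty+3A+1$. While all $a_i\in[\frac12,2]$, we have $|r+b|\le C_Y$. The increment of $b$ is
$$\frac1{nB}\Big[r\big(1+\tfrac AB\overline{\cos h}\big)-\tfrac{\lambda}{B}\bar a\Big].$$
For large $B$ it points towards zero when $|b|\ge C_Y+5$. So $|b|\le C_Y+6$.

Each step multiplies $a_i-\bar a$ by $1-\eta_a\lambda/n$ and adds a term of size at most $2A|r|\eta_a/n$. So $|a_i-\bar a|\le2A(2C_Y+6)/\lambda$. For large $B$, therefore,
$$\max_i|a_{i,t}-1|\le\theta^2.\tag{9}$$
This holds deterministically at all times for SGD and DD. For GS, the same argument applied to conditional means, together with (N), gives (9) w.h.p. for $t\le3n\log n$.

### C.2 Linearization

Each coordinate of $\mathcal B$ is an average over two further neurons $l,l'$. Only a fraction $O(1/n)$ of its terms have coinciding indices. The other terms are smooth. By (7), their second derivatives are uniformly bounded near the state
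$$X_\star:\qquad b=0,\quad a_i=1,\quad m_i=0,\quad q_i=\tilde q,\quad K_{ij}=0\ \ (i\ne j),$$
and they vanish at $X_\star$. Let $\mathcal J$ be the resulting linearization.

Each flip $w_i\mapsto-w_i$ is a symmetry, as are permutations of neurons. So $\mathcal J$ splits into the blocks below. The rows belonging to $a$ and $b$ tend to zero as $B\to\infty$.

| Block | Eigenvalues as $B\to\infty$, up to $O(\theta^2)$ |
|---|---|
| $m_i$ | $-\kappa\,\mathbb E[(\gamma_0+G)z^2]=\kappa(1-\gamma_0)$ |
| $(a_i-\bar a,\ q_i-\bar q)$ | $0$ and $\kappa\gamma_0\rho(\tilde q)$ |
| $K_{ij}$, $i\ne j$ | $-2\kappa\gamma_0+\kappa^2(\gamma_0^2+\frac12)<0$ |
| $(b,\bar a,\bar q)$ | $0$, $0$ and $\kappa\gamma_0\rho(\tilde q)-\frac A2\tilde p\tilde\beta^2\psi(\tilde q)(\gamma_1-\gamma_0)<0$ |

In the table, $\kappa$ is evaluated at $\tilde q$. The last inequality uses $\gamma_1-\gamma_0\asymp A^{-1/2}$.

By (6) and the intermediate value theorem, some $\tilde q=q_0+O(\theta^2)$ makes the top eigenvalues of the first two blocks exactly equal. Fix this $\tilde q$, and call the common value $\tilde\mu=\mu+O(\theta^2)$. In the maximum norm, $\|e^{\tau\mathcal J}\|\le Ce^{\tilde\mu\tau}$. On the spectral complement of the top eigenspace, the bound improves to $Ce^{\tilde\mu\tau/2}$.

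### C.3 The fluctuations that end the plateau

Define $\ell_0=X_0-X_\star$ and $\ell_{t+1}=(I+\mathcal J/n)\ell_t+\Delta_t+\mathcal E_t$. Let $\Pi$ be the spectral projection for $\tilde\mu$, and set
$$Z=\sqrt n\,\Pi\Big(\ell_0+\sum_{t<3n\log n}(1+\tilde\mu/n)^{-t-1}\Delta_t\Big).$$
Write $Z_i^m$ and $Z_i^q$ for its $m_i$- and $q_i$-coordinates. Its $a_i$-coordinate is $O(B^{-2})Z_i^q$, and its other coordinates vanish. By (N), w.h.p. and for all $t\le3n\log n$,
$$\big\|\ell_t-n^{-1/2}(1+\tilde\mu/n)^tZ\big\|_{\max}\le\vartheta_t:=n^{-0.49}e^{3\tilde\mu t/(4n)}.\tag{10}$$

**Lemma C.1 (Seeds).** *The empirical law of $(Z_i^m,Z_i^q)$ converges in probability, with all moments, to a centered Gaussian law with variances $V^m,V^q$. With absolute constants, $c\le V^m\le C$, and:*

- ***Signal case:*** *for DD, for GS, and for SGD with a light label, $V^q\le C$.*
- ***Radial case:*** *for SGD with a heavy label, $V^q\ge c\theta^{-2}$.*

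*Proof.* By Lemma B.1, the coordinates of $Z$ have moments bounded in $n$, and the terms with $t>Tn$ are negligible as $T\to\infty$. For $t\le Tn$, Grönwall's inequality gives $X_t=X_\star+o(1)$. So conditional covariances may be computed with $r=\gamma_0+Y$ and independent $h_i\sim\mathcal N(0,\tilde q)$.

The increments of $m_i$ and $m_j$ are asymptotically uncorrelated, and
$$V^m=\tilde q+\tilde\beta^2\psi(\tilde q)\,\mathbb E[r^2z^2]/(2\tilde\mu).$$

The projection $\Pi$ subtracts the neuron average from $(a_i,q_i)$, which removes the covariance between distinct neurons. By parity, these coordinates are uncorrelated with the $m_j$. Up to an error that vanishes as $B\to\infty$, we get $V^q=2\tilde q^2+\mathcal V/(2\tilde\mu)$, where
$$\mathcal V^{\rm SGD}=\mathbb E\operatorname{Var}\big(-2\tilde\beta rh\sin h+\tilde\beta^2r^2\sin^2h\mid r\big),$$
$$\mathcal V^{\rm DD}=4\tilde\beta^2\tilde q\,\psi(\tilde q)\,\mathbb Er^2,\qquad \mathcal V^{\rm GS}=4\tilde\beta^2\operatorname{Var}(h\sin h)\,\mathbb Er^2.$$
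For the surrogates we used that the squared length of a neuron's step has variance $O(n^{-3})$. The stated bounds follow from
$$c\,\mathbb Er^4-C\le\mathcal V^{\rm SGD}\le C(1+\mathbb Er^4).$$

The martingale central limit theorem, with the fourth-moment bounds of Lemma B.1, shows that the seeds of two distinct neurons converge to independent Gaussians. Exchangeability and the moment bounds give the claimed convergence. ∎

Let $\varsigma^2=V^m$ in the signal case and $\varsigma^2=V^q$ in the radial case. Put
$$\zeta=Z/\varsigma,\qquad W_i=1+|\zeta_i^m|+|\zeta_i^q|,\qquad\nu_t=\varsigma n^{-1/2}(1+\tilde\mu/n)^t,\qquad L=\log(1/\theta).$$
Let $t_0$ be the first time with $\nu_t\ge\theta$. Then $t_0\sim n\log n/(2\tilde\mu)$, and $1/(2\tilde\mu)<2.9$.

**Lemma C.2 (Linear phase).** *W.h.p., for all $t\le t_0$, we have $X_t=X_\star+\nu_t\zeta+O(\theta^2L^2)$ in the coordinate $b$ and in every coordinate whose neurons satisfy $W_i\le L$.*

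*Proof.* Put $e_0=\nu_t+\vartheta_t$ and $e_i=\nu_tW_i+\vartheta_t$. For a coordinate $\iota$, let $e_\iota$ be the largest of $e_0$ and the $e_i$ of its neurons. By (10) and Lemma C.1, $|\ell_\iota|\le e_\iota$ and $\overline{e^2}\le Ce_0^2$. Call $\iota$ *small* while $e_\iota\le c_0$, where $c_0$ is chosen below.

Define $\hat\ell$ by the recursion for $\ell$ with an added forcing $\mathcal N_t/n$. Here $\mathcal N_{t,\iota}=\mathcal B_\iota(X_t)-(\mathcal J\hat\ell_t)_\iota$ while $\iota$ is small, and $\mathcal N_{t,\iota}=0$ afterwards. Thus $\hat\ell=X-X_\star$ on small coordinates.

We show by induction that $|\hat\ell_\iota-\ell_\iota|\le e_\iota$ for all $\iota$. Fix a small $\iota$, and consider the term $(l,l')$ of $\mathcal N_\iota$.

- If both $l$ and $l'$ are small, Taylor's theorem bounds the term by $C(e_\iota^2+e_l^2+e_{l'}^2)$.
- Otherwise, the drift term is bounded, because $l$ and $l'$ enter it only through $a\cos h$. Its linear part is $O(e_\iota+e_l+e_{l'})$. So the term is at most $C(e_l^2+e_{l'}^2)/c_0^2$.

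Coinciding indices contribute $O(1/n)=o(e_0^2)$. Hence $|\mathcal N_\iota|\le C(e_\iota^2+e_0^2/c_0^2)$.

The operator $\mathcal J$ couples a coordinate only to coordinates of the same neurons and to averages. Each $e_\iota^2$ grows at rate at least $3\tilde\mu/2$. A coordinate that stops being small has $e_\iota\le2\nu_tW_i$ at that time, for one of its neurons $i$, because $\vartheta_{t_0}\to0$. Variation of constants therefore gives
$$|\hat\ell_\iota-\ell_\iota|\le C\big(\min(e_\iota,c_0)\,e_\iota+e_0^2/c_0^2\big).$$
Choosing $c_0$ and then $\theta$ small closes the induction. The same bound proves the lemma. ∎

## D The two exits

### D.1 An ideal system

We now study (3) with $a_i=1$, $b=0$, $Y=G$ and the ideal parameters, on a finite set of neurons. Each preactivation is the sum of a shared Gaussian $u_i=m_iz+u_i^\perp$ and an independent private Gaussian of variance $d_i$. The private parts are averaged out of the prediction. Put
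$$q_i=d_i+\mathbb Eu_i^2,\qquad\pi_i=e^{-d_i/2},\qquad p_i=e^{-q_i/2},$$
$$\gamma=\gamma_0+A(p_0-\bar p),\qquad r=\gamma+G(z)-A\,\overline{(\pi\cos u-p)}.$$

For any fixed coefficients $c_i$, write $U=\sum c_iu_i=m_Uz+U^\perp$, $Q_U=\mathbb E(U^\perp)^2$ and $V=\sum c_i\pi_i\sin u_i$. The system is
$$\dot m_U=-\beta\mathbb E[rVz],\qquad\dot Q_U=-2\beta\mathbb E[rVU^\perp]+\beta^2\mathbb E[r^2V^2],\tag{11}$$
$$\dot d_i=-2\beta d_i\pi_i\mathbb E[r\cos u_i]+\beta^2\mathbb E\big[r^2\big(\psi(d_i)-(e^{-d_i}-e^{-2d_i})\sin^2u_i\big)\big].\tag{12}$$
Integrating out the private Gaussians shows that it agrees with (3) on all terms with distinct indices. The lift in Lemma B.2 shows that it is well posed, and (12) preserves $d_i>0$.

The initial condition is
$$u_i=\theta\zeta_i^mz,\qquad p_i=p_0(1-\theta\zeta_i^q/2).$$
We assume $\overline{\zeta^q}=0$, $\max_iW_i\le2L$ and $\overline{W^{10}}\le C_0$, where $C_0$ is absolute. In particular $\gamma(0)=\gamma_0$. In this appendix, only the constants written $C_A$ depend on $A$.

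### D.2 The radial exit

**Proposition D.1.** *Suppose $\zeta^m=0$ and $\overline{(\zeta^q)^2}\ge\frac12$. For $A$ large and then $\theta$ small, $u_i\equiv0$, and at some time $\tau\le L/\mu+C_A$ all but a fraction $A^{-2}/2$ of the neurons have $q_i\ge4A$.*

*Proof.* The set $u=0$ is invariant, and on it $\dot q_i=\phi(q_i;\gamma,\frac12)$. Let $q_*$ solve the same equation from $q_0$, and put $p_*=e^{-q_*/2}$. Set
$$\Lambda=\partial_q\phi(q_*;\gamma,\tfrac12),\qquad\nu=\theta\exp\textstyle\int_0^\tau\Lambda,\qquad\Gamma=\sup_{q>0}\dfrac{4qe^{-q/2}}{\beta\psi(q)}<\infty.$$
Work on the maximal interval on which $\gamma_0\le\gamma\le\Gamma$, $\nu\le A^{-1/4}$ and
$$|q_*-q_0|\le A^{1/8}\big(|\gamma-\gamma_0|/A+\nu\big).\tag{13}$$

**Step 1: the norms spread.** Since $q_0>2$, (5) increases in $\gamma>0$ at a rate bounded below. Hence $\mu-CA^{1/8}\nu\le\Lambda\le C$. This gives $\int_0^\tau\nu\le C\nu$ and $\nu\ge c\theta e^{\mu\tau}$.

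While $|q_i-q_*|\le1$, this difference grows at the relative rate $\Lambda+O(|q_i-q_*|)$. So $q_i-q_*=\nu\zeta_i^q+O(\nu^2W_i^2)$ while $\nu W_i\le c$. Since $0\le p_i\le1$, every neuron satisfies
$$p_i=p_*\big(1-\tfrac12\nu\zeta_i^q\big)+O(\nu^2W_i^2).$$
Averaging shows that (13) holds with $C$ in place of $A^{1/8}$. Also $\overline{(p-\bar p)^2}\ge c\nu^2$ and $\overline{|p-\bar p|^3}\le C\nu^3$.

**Step 2: the spread destroys the balance.** Let
$$H(p)=p\,\phi(-2\log p;\gamma_0,\tfrac12)=\beta\gamma_0\Big[4p^2\log p+\frac{q_0p_0}{\psi(q_0)}\,p(1-p^4)\Big].$$
Then $H(p_0)=0$ and
$$H''(p_0)=\beta\gamma_0\Big[12-4q_0-\frac{40q_0}{e^{2q_0}-1}\Big]>\beta\gamma_0.$$
By Step 1, $\overline{H(p)}\ge H(\bar p)+c\nu^2$. Moreover,
$$\dot\gamma=\frac A2\Big[\frac\gamma{\gamma_0}\overline{H(p)}+\beta^2(\gamma-\gamma_0)(\gamma-\gamma_1)\,\overline{p\,\psi(q)}\Big].$$

At $\gamma=\gamma_0$ we have $\bar p=p_0$, so $\dot\gamma>0$. In general $|\bar p-p_0|\le C/A$ and $(\gamma-\gamma_0)(\gamma-\gamma_1)\ge-C/A$. Thus $\dot\gamma\ge cA\nu^2-C$.

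It takes time at least $c$ for $\nu$ to grow from $A^{-1/4}/2$ to $A^{-1/4}$, and $\gamma$ would gain $c\sqrt A$ in that time. So the interval ends with $\gamma=\Gamma$, before time $L/\mu$.

**Step 3: the neurons leave.** At that time, Markov's inequality shows that all but a fraction $CA^{-5/2}$ of the neurons have $\nu W_i\le c$, and hence $q_i\ge1$. For $\gamma\ge\Gamma$, every neuron has $\dot q_i\ge\frac12\beta^2\gamma^2\psi(q_i)>0$. So $\gamma$ keeps increasing, and those neurons reach $4A$ within a further time $CA$. ∎

### D.3 The signal exit

We will see that the network acts as one quadratic neuron with a Gaussian preactivation $h$. Let $S=(\mathbb Ehz)^2$ be its signal and $Q=\mathbb E(h^\perp)^2$ its complement spike. Put
$$R=S+Q,\qquad\delta=1-R,\qquad D=2S-R^2.$$
For $r=\gamma+G(z)+\frac12(h^2-R)$, Wick's formula gives $\operatorname{Var}r=\frac12(1-D)=\frac12\delta^2+Q$ and
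$$\Omega:=\mathbb E[r^2h^2]=R\big(\gamma^2-2\gamma\delta+\tfrac52\delta^2\big)+Q(3-5\delta+2\gamma).$$
With $U=h$ and $V=p_0h$, equation (11) becomes
$$\dot S=2\kappa S(1-\gamma-R),\qquad\dot Q=-2\kappa(\gamma+R)Q+\kappa^2\Omega.\tag{14}$$

**Lemma D.2 (The planar system learns).** *Let $0<\kappa\le\frac23$, and put $\gamma=(1-\sqrt D)/\sqrt2$ in (14). Every trajectory that starts in*
$$\mathcal R=\{Q\ge0,\ D>0,\ R+Q/4\le1\}$$
*stays in a compact subset of $\mathcal R$, and has $(S,Q)=(1,0)$ as a limit point.*

*Proof.* Here $\operatorname{Var}r=\gamma(\sqrt2-\gamma)$, so $Q\le\gamma(\sqrt2-\gamma)\le\frac12$. We check the boundary.

- On $Q=0$, we have $\dot Q=\kappa^2\Omega\ge0$.
- On $R+Q/4=1$, we have $\delta=Q/4$ and $\Omega\le\gamma^2+3Q+2\gamma Q$. Hence
$$\kappa^{-1}\tfrac{d}{d\tau}(R+Q/4)=-2\gamma-2Q+\tfrac54\kappa\Omega\le-2\gamma+\tfrac12Q+\tfrac56\gamma^2+\tfrac53\gamma Q\le-\gamma/5 .$$
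- If $S<0.04$, then $R\le\sqrt{2S}<0.283$, so $\dot S>0$. Thus $S$ stays away from zero.
- On $D=0$, the constraint $R+Q/4\le1$ forces $R<0.88$. For $R>0$ this gives
$$\dot D=2\kappa R^2\big[(1+2^{-1/2})(1-\kappa R)-\kappa\big]>0.$$

These facts prove the first claim.

An equilibrium in $\mathcal R$ has $\delta=\gamma$. Then $Q=\sqrt2\gamma-\frac32\gamma^2$ and $\Omega=3\gamma(1-\gamma)(\sqrt2-\gamma)$. Consequently
$$\dot Q/\kappa=-2Q+\kappa\Omega\le2\gamma^2\big(\gamma+\tfrac12-\sqrt2\big),$$
which is negative unless $\gamma=0$. So the corner $(1,0)$ is the only equilibrium.

The region is convex, and a periodic orbit would enclose an interior equilibrium. By the Poincaré–Bendixson theorem, every limit set therefore contains $(1,0)$. ∎

**Proposition D.3.** *Suppose $\overline{(\zeta^m)^2}\ge\frac12$. Given $\varepsilon>0$, for $A$ large and then $\theta$ small, $\mathbb Er^2\le\varepsilon$ at some time $\tau\le L/\mu+C_A$.*

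*Proof.* Add a reference neuron, not counted in averages, with $u_*(0)=\theta z$ and $d_*(0)=q_0$. Put
$$\kappa_*=\beta\pi_*,\qquad\Lambda=\kappa_*(1-\gamma),\qquad\nu=\theta\exp\textstyle\int_0^\tau\Lambda,\qquad\varrho=\|r-\gamma-G\|_4 .$$
Fix $C_1\ge1$, and work on an initial interval on which
$$|\gamma|\le\gamma_0,\qquad\varrho\le3,\qquad\textstyle\int_0^\tau\varrho\le C_1,\qquad A\nu^2\le C_1,\tag{15}$$
and (13) holds with $d_*$ in place of $q_*$. In Steps 1 and 2, constants may depend on $C_1$, and $A$ is large in terms of $C_1$.

**Step 1: the shared parts stay proportional.** Lowering $\gamma$ from $\gamma_0$ raises $\Lambda$ at a rate bounded below. On $|\gamma|\le\gamma_0$, the expression (5) is largest at $\gamma_0$. With $s=\operatorname{Var}r=\frac12+O(\varrho)$, (6) and (13) give
$$\Lambda\ge\mu-CA^{1/8}\nu,\qquad\partial_q\phi(d_*;\gamma,s)\le\Lambda+C\varrho+CA^{1/8}\nu.$$
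In particular $\nu\ge c\theta e^{\mu\tau}$ and $\int A^{1/8}\nu\le1$.

If $r=\gamma+G$ and $V=\pi_*U$, then (11) gives $\dot m_U=\Lambda m_U$ and
$$\dot Q_U\le\big(-2\kappa_*\gamma+\kappa_*^2(\gamma^2+\tfrac12)\big)Q_U+Cm_U^2\le(2\Lambda-\kappa_*)Q_U+Cm_U^2 .$$
In general, write $V=\pi_*U+V'$ and let $N_U=\max(m_U^2,cQ_U)$ with $c$ small. The upper derivative of $N_U$ then satisfies
$$\dot N_U\le(2\Lambda+C\varrho)N_U+C\big(\sqrt{N_U}\|V'\|_4+\|V'\|_4^2\big).\tag{16}$$

For $U=u_i$ we have $\|V'\|_4\le C(|d_i-d_*|\,\|u_i\|_2+\|u_i\|_2^3)$. For bounded $d_i$, (12) gives $\dot d_i=\phi(d_i;\gamma,s)+O(\|u_i\|_2^2)$. So $\chi_i=\max(\sqrt{N_{u_i}},|d_i-d_*|)$ satisfies, while $\chi_i\le1$,
$$\dot\chi_i\le\big(\Lambda+C\varrho+CA^{1/8}\nu+C\chi_i\big)\chi_i .$$
It follows that $\chi_i\le C\nu W_i$ while $\nu W_i\le c$. Likewise $\|u_*\|_2\le C\nu$.

Now take $U=u_i-\zeta_i^mu_*$, which starts at zero. Then (16) gives $\dot N_U\le(3\Lambda+C\varrho)N_U+C\nu^4W_i^4$. Hence
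$$\|u_i-\zeta_i^mu_*\|_2\le C\nu^2W_i^2\qquad\text{while }\nu W_i\le c .$$

**Step 2: reduction to the plane.** The neurons with $\nu W_i>c$ form a fraction $O(\nu^{10})$, and their contributions to $\overline{\pi\cos u}$, $\bar p$ and $\dot{\bar p}$ are bounded. So $\bar p=\pi_*+O(\nu)$, which improves the factor $A^{1/8}$ in (13) to $C$.

Put $h=\big(Ap_0\overline{(\zeta^m)^2}\big)^{1/2}u_*$, and define $S,Q,R,D$ from it. Expanding the cosine gives
$$r=\gamma+G+\tfrac12(h^2-R)+O_{L^4}(\sqrt A\,\nu^2),\qquad R\le CA\nu^2.\tag{17}$$
Thus $(S,Q)$ satisfies (14) up to $O(A^{-1/2})$.

Next, $\dot\gamma=\frac A2\overline{p\,\dot q}$. Expand $p\,\phi(-2\log p;\gamma,s)$ around $p_0$. The linear term averages to $O(|\gamma-\gamma_0|/A)$. Using (4) and (17),
$$\dot\gamma=\tfrac A2p_0\beta^2\psi(q_0)\Big[(\gamma-\gamma_0)(\gamma-\gamma_1)-\tfrac D2+O\big(\sqrt A\,\nu^2+|\gamma-\gamma_0|/A\big)\Big].\tag{18}$$
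For large $A$, the right side is positive at $\gamma=-\gamma_0$. It is negative at $\gamma=\gamma_0$ provided $D\ge cA\nu^2$.

**Step 3: leaving the origin.** Take $C_1=1$, and run until $A\nu^2=c_2$, a small absolute constant. By (17), $\varrho\le CA\nu^2$, so $\int\varrho\le Cc_2$. Also $\dot m_*=\Lambda m_*+O((\varrho+\nu^2)\nu)$, so $m_*=\nu(1+O(c_2))$.

Hence $S\asymp R\asymp A\nu^2$ and $D\ge S$, and all the conditions (15) persist. At the end, $(S,Q)$ lies in a compact subset of $\mathcal R$ that does not depend on $A$ or $\theta$.

**Step 4: following the planar flow.** Apply Lemma D.2 with the limiting value of $\kappa$. By compactness there are $T,D_0>0$ such that every planar trajectory from this subset reaches $\gamma^2+\frac12(1-D)<\varepsilon/2$ within time $T$, with $D\ge D_0$ on the way.

Choose $C_1$ so that the last two conditions in (15) cannot fail within a further time $T$. The first two persist while $D\ge D_0/2$ and $R\le2$, by (18) and because $\|h^2-R\|_4=60^{1/4}R$.

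As $A\to\infty$, the bracket in (18) tends to $(\gamma-2^{-1/2})^2-D/2$. On $\gamma\le2^{-1/2}$ this has one root, $(1-\sqrt D)/\sqrt2$. The root is attracting and moves at bounded speed. So $\gamma$ is within $o(1)$ of it after a time $o(1)$.

By Grönwall's inequality, $(S,Q)$ follows the planar trajectory up to $o(1)$, uniformly in $\theta$. This preserves $D\ge D_0/2$ and $R\le2$, and gives $\mathbb Er^2\le\varepsilon$. The time bound follows from $c\theta e^{\mu\tau}\le\nu\le\sqrt{C_1/A}$. ∎

## E Proofs of Theorem 3.2 and Corollary 3.3 (separation)

### E.1 The radial exit is not reversed

Write $w_i^\perp=P_\perp w_i$.

**Lemma E.1 (Trapping).** *Let $A$ be large. Suppose that at a stopping time of SGD there is a set $I'$ of at least $(1-A^{-2})n$ neurons such that*
$$\|w_i^\perp\|^2,\qquad\|w_i^\perp\pm w_j^\perp\|^2\qquad(i\ne j\in I')\tag{19}$$
*are all at least $3A$. Then, w.h.p., they stay above $A$ for $e^{cn}$ further steps, where $c>0$ depends on the instance. During that time $\operatorname{Var}\hat y\le C/A^2$ with $C$ absolute.*

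*Proof.* Stop when one of the quantities (19) falls below $A$. Before then, $|\mathbb E[\cos h_i\cos h_j]|\le e^{-A/2}$ for distinct $i,j\in I'$. By (8) and (9), $r=r_0+r_1$, where $r_0$ is independent of $P_\perp x$ and
$$r_1=-A\,\overline{a\cos h},\qquad\|r_1\|_2\le C/A,\qquad\|r_0\|_2\ge0.7 .$$
This gives the variance bound. The constants here and in the drift estimate below are absolute.

Let $\Theta=\|w\|^2$ be one of the quantities (19), and suppose $\Theta\le3A$. Let $V$ be the matching combination, $a_i\sin h_i$ or $a_i\sin h_i\pm a_j\sin h_j$. Then
$$n\,\Delta\Theta=-2\tilde\beta\,rV\,w^\top x+\tilde\beta^2r^2V^2\|P_\perp x\|^2/n .$$
Gaussian integration gives $\mathbb E[V^2\mid z]\ge1/9$ and $|\mathbb E[V\,w^\top x\mid z]|\le CAe^{-A/2}$. Therefore
$$n\,\mathbb E_t\Delta\Theta\ge\tilde\beta^2\big(\|r_0\|_2/3-C/A\big)^2-CA^{-1/2}\|r_0\|_2-o(1)\ge c .$$

The residual is bounded at all times, so $n\Delta\Theta$ has a bounded exponential moment. Hence, for some $c'>0$ depending on the instance, $e^{-c'n\Theta}$ is a supermartingale while $\Theta\le3A$. An excursion that starts above $2A$ thus reaches $A$ before exceeding $3A$ with probability at most $e^{-c'nA}$.

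Outside an event of probability $e^{-n}$, a step moves $w$ by $O(n^{-1/2})$. So excursions below $3A$ do start above $2A$. Take a union bound over starting times and pairs. ∎

### E.2 Assembling the proof

**Step 1: discarding extreme neurons.** Let $I=\{i:W_i\le L\}$. In the radial case, require also $|\zeta_i^m|\le\theta L$. By Lemma C.1, w.h.p. $I$ omits a fraction at most $Ce^{-cL^2}\le\theta^2$ of the neurons.

The mean of $\zeta^q$ over $I$ is $o(1)$, and we subtract it. In the radial case we also replace $\zeta^m$ by zero. The resulting seeds satisfy the assumptions of Proposition D.1 in the radial case and of Proposition D.3 in the signal case.

**Step 2: comparison with the ideal system.** Start the ideal system on $I$ from these seeds at step $t_0$. We compare the coordinates $(m_i,q_i,K_{ij})$, $i\ne j\in I$, for $\tau=(t-t_0)/n\le L/\mu+C$. By Lemma C.2 they differ initially by $O(\theta^2L^2)$. For large $B$, the bound $b=O(\theta^2L^2)$ persists on this interval.

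Let $\mathcal B^\circ$ be the field (3) with $a=1$, $b=0$, $Y=G$, the ideal parameters, and averages over distinct indices in $I$. While the two trajectories are within distance one, their neuron norms are $O(L)$. By (7), (9), Step 1 and (N), both then solve $\dot X=\mathcal B^\circ(X)$ up to an integrated error $O(\theta^2L^4)$.

As long as $\theta Le^{\mu\tau}\le c$, variation of constants keeps both within $C\theta Le^{\mu\tau}$ of the equilibrium. The nonlinear part of $\mathcal B^\circ$ has Lipschitz constant $C\theta Le^{\mu\tau}$ there, and this has a bounded integral. So their distance is at most
$$C\theta^2L^4e^{\mu\tau}\le C\theta L^3 .$$

The remaining time is $O(\log L)$. During it the norms are $O(\log L)$ and the Lipschitz constant is $O(\log^2L)$. So for small $\theta$ the distance never exceeds
$$C\theta L^3e^{C\log^3L}\le\sqrt\theta.\tag{20}$$
This comparison is pathwise, so it does not matter that $\zeta$ depends on future noise. It ends before step $3n\log n$.

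**Step 3: the signal case.** By (20), (7) and Step 1, the values of $\mathbb Er^2$ in the two systems differ by $O(\sqrt\theta)$. Proposition D.3 therefore gives $\mathcal L_t\le\varepsilon$ at some $t\le3n\log n$.

**Step 4: the radial case.** By Lemma C.2 and (20), $|m_i|,|K_{ij}|\le\sqrt\theta$ for distinct $i,j\in I$, from time zero to the end of the comparison. Since
$$\operatorname{Cov}(\cos h_i,\cos h_j)=e^{-(q_i+q_j)/2}(\cosh K_{ij}-1),$$
we have $\operatorname{Var}\hat y=O(\theta)$ throughout this period.

By Proposition D.1 and (20), the hypothesis of Lemma E.1 holds at some time in this period. Apply the lemma at the first such time. For $A$ large and then $\theta$ small, we obtain w.h.p., for all $t\le e^{cn}$,
$$\mathcal L_t\ge\tfrac12\big(\sqrt{\operatorname{Var}Y}-\sqrt{\operatorname{Var}\hat y}\big)^2\ge\tfrac14-\varepsilon .$$

**Proof of Theorem 3.2.** Take a noiseless heavy label. Then DD and GS are in the signal case, and SGD is in the radial case. The best constant predictor has test error $\frac12\operatorname{Var}Y=\frac14+O(\theta^2)$. ∎

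**Proof of Corollary 3.3.** Let $Y$ be a centered truncation of $G$ plus independent noise. In the first problem the noise is uniform on $\{\pm\theta^3\}$. In the second it takes each of the values $\pm\theta^{-5}$ with probability $\theta^{16}/2$, and is zero otherwise.

If the truncation is far enough out, both labels satisfy (7). The first is light, since $\mathbb EG^4=15/4$, and the second is heavy.

The two noise laws have the same first three moments. The stochastic gradient is affine in the noise, so its first three moment tensors agree, as do the test errors. With a common $B$, the hyperparameters depend on $Y$ only through $\mathbb EY^2$ and $\mathbb E[Yz^2]$, so they agree too. Steps 3 and 4 give the two conclusions. ∎
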